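# Why Dying ReLU Units Learn Slowly: A Short Proof of the Single-Unit Convergence Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** A rectified linear unit (ReLU) that is rarely active adapts slowly. Douglas and Yu quantified this effect for a single-unit model with Gaussian inputs: at most three modes of the mean weight vector differ from $(1-\eta P)^k$, where $\eta$ is the step size and $P$ is the activation probability. Their derivation evaluates the update matrix entry by entry. We instead exhibit its eigenvectors, which takes one use of independence and no change of coordinates, integral, or matrix entry. We then recover their complete closed-form recursion by differentiating $P$ twice. We also locate the three exceptional eigenvalues and show that the model is the linearization of the mean behavior of the original ReLU algorithm.

## 1. Introduction

Many neural networks are built from units that map an input $\mathbf x\in\mathbb R^L$ to $f(y)=\max(0,y)$, where $y=\mathbf w^T\mathbf x+b$. Such a unit learns nothing from a pattern with $y<0$, and it is said to be dying when nearly all patterns are of this kind. The condition can be present at initialization [1] or can arise during training [2, 3]. Douglas and Yu [2] related it to convergence speed through the following model.

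The inputs $\mathbf x_k\sim\mathcal N(\boldsymbol\mu,\mathbf I)$, with $L\ge2$, are independent of one another and of the initial weights, which have finite mean. The desired response is $d=\mathbf a^T\mathbf x+c$ with $\mathbf a\ne\mathbf 0$. Write

$$
\bar{\mathbf x}=\begin{bmatrix}1\\ \mathbf x\end{bmatrix},\qquad
\bar{\mathbf w}=\begin{bmatrix}b\\ \mathbf w\end{bmatrix},\qquad
\bar{\mathbf a}=\begin{bmatrix}c\\ \mathbf a\end{bmatrix},
$$

and let $u$ be the indicator of $(0,\infty)$. Backpropagation with step size $\eta>0$ is

$$
\bar{\mathbf w}_{k+1}=\bar{\mathbf w}_k+\eta\,(d_k-y_k)\,u(y_k)\,\bar{\mathbf x}_k. \tag{1}
$$

The analysis in [2] is carried out for the local model

$$
\bar{\mathbf w}_{k+1}=\bar{\mathbf w}_k+\eta\,(d_k-y_k)\,u(d_k)\,\bar{\mathbf x}_k. \tag{2}
$$

With $\phi$ and $\Phi$ the standard normal density and distribution function, set

$$
\mathbf n=\frac{\mathbf a}{\|\mathbf a\|},\qquad
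t=\frac{\mathbf a^T\boldsymbol\mu+c}{\|\mathbf a\|},\qquad
P=\Pr[d>0]=\Phi(t),
$$

$$
\rho=\frac{\phi(t)}{P},\qquad \kappa=\rho(\rho+t),\qquad \mathbf m=\boldsymbol\mu+\rho\,\mathbf n .
$$

The main theorem of [2], written in arbitrary coordinates, has two parts.

1. **Modes.** Under (2), the mean weights satisfy
$$
E\{\bar{\mathbf w}_{k+1}\}=(\mathbf I-\eta\mathbf A)E\{\bar{\mathbf w}_k\}+\eta\,\mathbf b, \tag{3}
$$
where the symmetric $(L+1)\times(L+1)$ matrix $\mathbf A$ has at least $L-2$ eigenvalues equal to $P$. Hence at most three modes differ from $(1-\eta P)^k$, whatever the initialization.

2. **Coefficients.** With $\bar{\mathbf m}=[1\;\;\mathbf m^T]^T$, $\bar{\mathbf n}=[0\;\;\mathbf n^T]^T$ and $\boldsymbol\delta=[1\;\;\mathbf 0^T]^T$,
$$
\mathbf A=P\left(\mathbf I+\bar{\mathbf m}\bar{\mathbf m}^T-\boldsymbol\delta\boldsymbol\delta^T-\kappa\,\bar{\mathbf n}\bar{\mathbf n}^T\right), \tag{4}
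$$
$$
\mathbf b=P\,(c+\mathbf a^T\mathbf m)\,\bar{\mathbf m}+P\,(1-\kappa)\,\|\mathbf a\|\,\bar{\mathbf n}. \tag{5}
$$

The derivations known to us compute the matrix before finding its eigenvalues. Douglas and Yu rotate the input, eliminate one coordinate in favor of $d$, and evaluate three truncated Gaussian moments. They then list eight cases of matrix and vector entries, with the calculations omitted, and regroup them into (4) and (5). The closest other work is that of Amari, Karakida and Oizumi [4], who obtain the same matrix for $\boldsymbol\mu=\mathbf 0$, as a Fisher information, by computing its entries in an adapted orthonormal basis. Arnekvist et al. [3] compute the mean of the update (1) in rotated coordinates, also for $\boldsymbol\mu=\mathbf 0$. One can also reach (4) from Tallis's moment formulas for a normal vector truncated by a plane [5], which leaves the calculation to that reference.

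This paper proves Part 1 without evaluating $\mathbf A$, and Part 2 without evaluating a moment integral or separating cases. The tools are classical, and our contribution is the shorter route through them. Weight-error coordinates are standard in adaptive filtering [6]. The independence of orthogonal Gaussian components is used in [4] and in inverse regression [7]. Differentiating a Gaussian expectation with respect to its parameters is the device of Price and Bonnet [8, 9], and is closely related to the generating-function method for truncated moments. No result of these papers is assumed below.

## 2. Numerical Evaluations

An example that can be checked by hand shows what the analysis must explain. It plays no part in the proof. Take orthonormal vectors $\mathbf a$ and $\mathbf p$, choose $t$, and put $\boldsymbol\mu=\frac32\mathbf p-\rho\,\mathbf a$ and $c=t+\rho$. Then $\mathbf m=\frac32\mathbf p$. By (4), $\mathbf A/P$ splits into the block

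$$
\begin{bmatrix}1&3/2\\3/2&13/4\end{bmatrix},
$$

whose eigenvalues are $4$ and $1/4$, the scalar $1-\kappa$, and an identity of order $L-2$. The eigenvalues of $\mathbf A$ are as follows.

| $t$ | $4P$ | $P$ ($L-2$ times) | $P/4$ | $P(1-\kappa)$ |
|---|---|---|---|---|
| $0$ | 2.0000 | 0.5000 | 0.1250 | 0.1817 |
| $-1$ | 0.6346 | 0.1587 | 0.0397 | 0.0316 |
| $-2$ | 0.0910 | 0.0228 | 0.0057 | 0.0026 |

The exceptional modes involve only the bias and the plane of $\mathbf a$ and $\boldsymbol\mu$. This suggests testing $\mathbf A$ directly on a vector orthogonal to that plane.

## 3. Statistical Analysis

**The modes.** Let $\mathbf e_k=\bar{\mathbf w}_k-\bar{\mathbf a}$. Since $y_k-d_k=\bar{\mathbf x}_k^T\mathbf e_k$, the update (2) reads

$$
\mathbf e_{k+1}=\left(\mathbf I-\eta\,u(d_k)\,\bar{\mathbf x}_k\bar{\mathbf x}_k^T\right)\mathbf e_k. \tag{6}
$$

The input $\mathbf x_k$ is independent of $\mathbf e_k$, so taking expectations gives (3) with

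$$
\mathbf A=E\{u(d)\,\bar{\mathbf x}\bar{\mathbf x}^T\},\qquad \mathbf b=\mathbf A\bar{\mathbf a}. \tag{7}
$$

Let $\mathbf v$ be a unit vector orthogonal to $\mathbf a$ and $\boldsymbol\mu$, put $\bar{\mathbf v}=[0\;\;\mathbf v^T]^T$, and split the input as

$$
\bar{\mathbf x}=\mathbf q+s\,\bar{\mathbf v},\qquad s=\mathbf v^T\mathbf x .
$$

The parts $s$ and $\mathbf q$ are jointly Gaussian and uncorrelated, hence independent. Because $\mathbf v\perp\boldsymbol\mu$, the scalar $s$ is standard normal. Because $\mathbf v\perp\mathbf a$, the response $d=\bar{\mathbf a}^T\mathbf q$ depends on $\mathbf q$ alone. Therefore

$$
\mathbf A\bar{\mathbf v}
=E\{u(d)\,\mathbf q\}\,E\{s\}+E\{u(d)\}\,E\{s^2\}\,\bar{\mathbf v}
=P\,\bar{\mathbf v}. \tag{8}
$$

Such vectors $\mathbf v$ span a space of dimension at least $L-2$. This proves Part 1. ∎

**The coefficients.** Let $\mathbf z=\mathbf x-\boldsymbol\mu$. Written out, the equation $P=\Phi(t)$ is

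$$
\int_{\mathbf a^T\mathbf x+c>0}\frac{e^{-\|\mathbf x-\boldsymbol\mu\|^2/2}}{(2\pi)^{L/2}}\,\mathrm d\mathbf x
=\Phi\!\left(\mathbf n^T\boldsymbol\mu+\frac{c}{\|\mathbf a\|}\right).
$$

Take the gradient and the Hessian of both sides with respect to $\boldsymbol\mu$. We may differentiate under the integral, since the region is fixed and, for bounded $\boldsymbol\mu$, these derivatives of the integrand are bounded by a constant times $e^{-\|\mathbf x\|^2/4}$. Using $\phi'(t)=-t\phi(t)$, we obtain

$$
E\{u(d)\,\mathbf z\}=\phi(t)\,\mathbf n,\qquad
E\{u(d)(\mathbf z\mathbf z^T-\mathbf I)\}=-t\phi(t)\,\mathbf n\mathbf n^T .
$$

Dividing by $P$ shows that, given $d>0$, the input $\mathbf x$ has mean $\boldsymbol\mu+\rho\mathbf n=\mathbf m$ and covariance

$$
\mathbf I-t\rho\,\mathbf n\mathbf n^T-\rho^2\mathbf n\mathbf n^T=\mathbf I-\kappa\,\mathbf n\mathbf n^T .
$$

Thus $\bar{\mathbf x}$ has conditional mean $\bar{\mathbf m}$ and conditional covariance $\mathbf C=\mathbf I-\boldsymbol\delta\boldsymbol\delta^T-\kappa\bar{\mathbf n}\bar{\mathbf n}^T$. By (7), $\mathbf A/P$ is its conditional second moment $\bar{\mathbf m}\bar{\mathbf m}^T+\mathbf C$, which is (4). Multiplying (4) by $\bar{\mathbf a}=c\,\boldsymbol\delta+\|\mathbf a\|\bar{\mathbf n}$ gives (5). This proves Part 2. ∎

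To compare with the formulas printed in [2], take $\mathbf a=[0\;\cdots\;0\;\;a]^T$. The vector called $\bar{\boldsymbol\mu}$ there is $\bar{\mathbf m}$, and the two constants defined there are

$$
h=m_L=\mu_L+\operatorname{sgn}(a)\frac{\phi(t)}{P},\qquad
K=P\kappa=t\phi(t)+\frac{\phi(t)^2}{P}.
$$

The theorem is now proved. The rest of this section makes precise the two informal remarks that accompany it in [2], on the step size and on the original algorithm.

**The remaining modes and the step size.** For $\mathbf e\ne\mathbf 0$, the affine function $\mathbf e^T\bar{\mathbf x}$ is nonzero almost surely, so $\mathbf e^T\mathbf A\mathbf e=E\{u(d)(\mathbf e^T\bar{\mathbf x})^2\}>0$. Consequently,

$$
E\{\mathbf e_k\}=(\mathbf I-\eta\mathbf A)^kE\{\mathbf e_0\}
$$

tends to zero from every start exactly when $\eta<2/\lambda_{\max}(\mathbf A)$, and it then does so exponentially. Since $\mathbf C$ is positive semidefinite, $\lambda_{\max}(\mathbf A)\ge P\|\bar{\mathbf m}\|^2$. Stability therefore limits the rate of the repeated modes to

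$$
\eta P<\frac{2}{1+\|\mathbf m\|^2}.
$$

Next, $\kappa>0$, because $\rho>0$ and $\rho+t=E\{d\mid d>0\}/\|\mathbf a\|>0$. If $\mathbf a$ and $\boldsymbol\mu$ are linearly independent, then so are $\bar{\mathbf m}$, $\boldsymbol\delta$ and $\bar{\mathbf n}$. By (4) and Sylvester's law of inertia, $\mathbf A-P\mathbf I$ then has exactly one positive and two negative eigenvalues. The count of three exceptional modes is thus sharp, and for $\eta P<1$ two of them are slower than the repeated ones.

**The original algorithm.** Fix $k$, and run (1) and (2) on the same inputs from the same deterministic error $\mathbf e_0$. The update (1) also has the form (6), with the gate $u(y_k)$ in place of $u(d_k)$. The errors after $k$ steps are therefore $\mathbf M_1\mathbf e_0$ and $\mathbf M_2\mathbf e_0$, where both matrix products have norm at most

$$
B=\prod_{j<k}\left(1+\eta\|\bar{\mathbf x}_j\|^2\right).
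$$

Independence gives $E\{B\}<\infty$. For $j\le k$ we have $|y_j-d_j|\le B\|\bar{\mathbf x}_j\|\|\mathbf e_0\|$, while $d_j\ne0$ almost surely. So, for almost every input sequence, these gates all agree and $\mathbf M_1=\mathbf M_2$ once $\|\mathbf e_0\|$ is small enough. By dominated convergence, the original algorithm satisfies

$$
E\{\mathbf e_k\}=(\mathbf I-\eta\mathbf A)^k\mathbf e_0+o(\|\mathbf e_0\|),\qquad
\Pr[y_k>0]\to P
$$

as $\mathbf e_0\to\mathbf 0$. This justifies, at every fixed $k$, the approximate form $(1-\eta\Pr[y>0])^k$ that [2] supports by simulation. We do not claim that the remainder is uniform in $k$.

## 4. Conclusions

An input component orthogonal to the target weights and to the input mean has no influence on the gate in (2). The corresponding weight is therefore corrected on a fraction $P$ of the patterns, and by a fraction $\eta$ on average each time. Equation (8) turns this observation into a proof of the modal result of Douglas and Yu, and two derivatives of $P$ supply their explicit coefficients. Equation (8) uses only that $s$ has zero mean and unit variance and is independent of $\mathbf q$. It therefore holds for any square-integrable input with such a component orthogonal to $\mathbf a$, and for any bounded gate $g(d)$, with $E\{g(d)\}$ in place of $P$.
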